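\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{On the least number of experiments that persistently excite polynomial basis functions of SISO flat systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven control of nonlinear systems relies on rank conditions for basis functions evaluated along measured trajectories. We ask how many experiments, fixed in advance and started at rest, are needed to meet such a condition for every single-input single-output flat system of order $n\geq2$. For all state monomials of degrees $1$ to $t$, together with the first $t$ powers of the input, the answer is exactly $\binom{n+t-1}{n}$. For pure powers it is exactly $t$. Explicit short inputs attain these numbers, and fewer experiments do not suffice, however long they are. If bounds on the local gains are known, then one explicit experiment of small amplitude and length $r+n$ suffices for any $r$ linearly independent analytic functions of the state and the input.
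\end{abstract}

\section{Introduction}
Persistence of excitation (PE) is the condition under which measured data can replace a model. For controllable linear systems it can be secured before anything is measured: by the fundamental lemma \cite{Willems05,vanWaarde20}, a rank condition on the input implies the required rank condition on the input-state data. Inputs that work for a whole class of systems are called universal. For linear systems they are characterized in \cite{Shakouri25}, and the role of prior knowledge is studied in \cite{Shakouri26}.

Methods for flat \cite{Alsalti21}, input-affine \cite{DePersis23} and polynomial systems \cite{Sasfi26} impose rank conditions on nonlinear functions of the data. Since these functions involve the response of the unknown system, it is not evident which inputs meet the conditions.

Several partial answers exist. Multilevel inputs excite Volterra models, whose regressors involve only the input \cite{Nowak94}. Scaling down a PE input gives input-state data of full rank if the linearization is controllable \cite{DePersis21}. For a fixed analytic system, almost every input is informative as soon as one is \cite{Boulle26}, and finite-sample guarantees under random excitation are given in \cite{Musavi26}. For analytic families with finitely many parameters, a bounded number of generic experiments suffices for identification \cite{Sontag02}. These results do not provide one design that is valid for all flat systems.

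The closest work, and our starting point, is by Alsalti, Lopez and M\"uller \cite{ALM23}. For single-input single-output (SISO) flat systems of order $n$, their Theorem~6 uses $t(n+1)$ impulse experiments to excite the first $t$ powers of the input and of each state coordinate. Products of different variables are not covered, and no lower bound on the number of experiments is given. The theorem is stated for PE of every order $L$, but it holds only for $L=1$ (see Proposition~\ref{prop_depth}).

We make three contributions. First, we give explicit inputs that excite any linearly independent polynomials in the state and $L$ consecutive inputs, vanishing at the origin, for every SISO flat system started at rest. Second, and this is the main result, we determine the least possible number of experiments for $n\geq2$ and a family of bases that consist of state monomials and input powers. It is $t$ for the basis of \cite{ALM23}, and $\binom{n+t-1}{n}$ when all state monomials up to degree $t$ are included. For all monomials up to degree $t$ in states and inputs jointly, our design is optimal within a factor $L+1$. Third, we show that known gain bounds remove the need for restarts: one small input of length $r+n+L-1$ then excites $r$ independent analytic functions. The construction extends to multi-input systems with controllable linearization, where the admissible amplitude depends on the system.

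Section~\ref{sec_prel} formulates the problem. The three contributions are developed in Sections~\ref{sec_design}, \ref{sec_least} and~\ref{sec_single}. An example follows in Section~\ref{sec_example}, and Section~\ref{sec_conc} lists open questions.

\section{Notation and Preliminaries}\label{sec_prel}
\emph{Notation:} We write $\N=\{0,1,\dots\}$, $\Z_{[a,b]}=\Z\cap[a,b]$ and $x^+=\max\{x,0\}$. Unit vectors are denoted by $e_i$, and $\|\cdot\|$ is the maximum norm. The column $u_{[a,b]}$ stacks $u_a,\dots,u_b$. For $\alpha\in\N^d$, let $z^\alpha=\prod_i z_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. A \emph{lower set} is a finite nonempty set $\Lambda\subset\N^d$ that contains, with each $\alpha$, every $\beta\in\N^d$ with $\beta\leq\alpha$ entrywise. The span of $\{z^\alpha:\alpha\in\Lambda\}$ is denoted by $\Pi(\Lambda)$.

In the coordinates $\xi_k=y_{[k,k+n-1]}$, the SISO flat systems of \cite{ALM23} read
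\begin{equation}\label{eq_sys}
\xi_{k+1}=\big(\xi_{2,k},\dots,\xi_{n,k},\varphi(\xi_k,u_k)\big),\qquad y_k=\xi_{1,k}.
\end{equation}
Let $\mathcal F_n$ be the set of smooth $\varphi:\R^n\times\R\to\R$ such that $\varphi(0,0)=0$ and every $\varphi(\xi,\cdot)$ is a diffeomorphism of $\R$. The order $n$ is known and $\varphi$ is not. Data are noise-free. As in \cite{ALM23}, the length of an experiment counts input samples, and the output is recorded long enough to read off the corresponding states.

\begin{definition}[\cite{vanWaarde20}]\label{def_pe}
Given finitely many sequences $\vartheta=(\vartheta^{(1)},\dots,\vartheta^{(K)})$, let $\mathcal H_L(\vartheta)$ be the matrix whose columns are all their windows $\vartheta^{(j)}_{[k,k+L-1]}$. The sequences are \emph{collectively PE of order $L$} if $\mathcal H_L(\vartheta)$ has full row rank.
\end{definition}

We use this with $\vartheta^{(j)}_k=\Theta(\xi^{(j)}_k,u^{(j)}_k)$ for a vector $\Theta$ of basis functions. The choice in \cite{ALM23} is
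\begin{equation}\label{eq_pure}
\Theta(\xi,u)=\big(u^s,\xi_1^s,\dots,\xi_n^s\big)_{s\in\Z_{[1,t]}}.
\end{equation}
A window of length $L$ is a function of the \emph{regressor}
\[
z_k=(\xi_k,u_{[k,k+L-1]})\in\R^d,\qquad d=n+L,
\]
and this limits the attainable rank.

\begin{proposition}\label{prop_depth}
For $\varphi(\xi,u)=u$ and the basis \eqref{eq_pure}, any collection of experiments gives $\rank\mathcal H_L(\vartheta)\leq t(n+L)$. Hence, collective PE of order $L\geq2$ is impossible for this system.
\end{proposition}
\begin{proof}
Every entry of $\xi_{k+i}$, $i\in\Z_{[0,L-1]}$, is an entry of $z_k$. Thus $\mathcal H_L(\vartheta)$ has at most $t(n+L)$ different rows, which is less than $t(n+1)L$ for $L\geq2$.
\end{proof}

This system contradicts \cite[Thms.~5 and 6]{ALM23} for $L\geq2$. The triangular structure used there breaks down because the basis functions need not vanish while the state is being steered. The case $L=1$ is not affected. We therefore work with the nonlinear analogue of the input-state rank condition of \cite{Willems05}.

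\begin{definition}\label{def_univ}
A \emph{design} with $K$ experiments consists of input sequences $u^{(j)}_{[0,N_j-1]}$, $N_j\geq L$, $j\in\Z_{[1,K]}$, each applied to \eqref{eq_sys} from $\xi_0=0$. For $\Phi:\R^d\to\R^r$, let $D(\Phi)$ be the matrix with columns $\Phi(z_k^{(j)})$, $k\in\Z_{[0,N_j-L]}$, $j\in\Z_{[1,K]}$. The design is \emph{universal for $\Phi$} if $\rank D(\Phi)=r$ for every $\varphi\in\mathcal F_n$.
\end{definition}

For $L=1$, this rank condition is collective PE of order one. For general $L$, it yields the property needed to represent trajectories by data. We call $(\Theta(\xi_i,u_i))_{i\in\Z_{[0,L-1]}}$, taken along any trajectory from any initial state, a \emph{lifted trajectory}.

\begin{lemma}\label{lem_lift}
Suppose that every entry of a lifted trajectory, as a function of $z_0$, lies in the span of the entries of $\Phi$. If $\rank D(\Phi)=r$, then $\im\mathcal H_L(\vartheta)$ is the span of all lifted trajectories.
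\end{lemma}
\begin{proof}
Lifted trajectories have the form $E\Phi(z_0)$ with a constant matrix $E$. Hence $\mathcal H_L(\vartheta)=ED(\Phi)$ has image $\im E$, which contains all of them. Conversely, each column of $\mathcal H_L(\vartheta)$ is a lifted trajectory.
\end{proof}

We begin with universal designs for polynomial $\Phi$.

\section{PE for polynomial basis functions}\label{sec_design}
A grid of input values does not produce a grid of states, since the effect of each input depends on its predecessors. The resulting points do retain a tree structure, and this is enough for interpolation. The following lemma is known in interpolation theory. It goes back to Radon's construction \cite{Radon48} and follows from \cite{Cerlienco95,Felszeghy06}; see \cite{Hecht25} for grids. We include its short proof.

\begin{lemma}\label{lem_interp}
Let $\Lambda\subset\N^d$ be a lower set and $\zeta:\Lambda\to\R^d$. Suppose that each $\zeta_i(\alpha)$ depends only on $\alpha_1,\dots,\alpha_i$ and is injective in $\alpha_i$ when $\alpha_1,\dots,\alpha_{i-1}$ are fixed. If $p\in\Pi(\Lambda)$ vanishes on $\zeta(\Lambda)$, then $p=0$.
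\end{lemma}
\begin{proof}
We use induction on $d$. For $d=1$, $p$ has degree less than $|\Lambda|$ and has $|\Lambda|$ distinct zeros. For $d>1$, the nonempty slices $\Lambda^j=\{\beta:(j,\beta)\in\Lambda\}$ are lower sets with $\Lambda^0\supseteq\Lambda^1\supseteq\cdots$, and the numbers $c_j=\zeta_1(j,\beta)$ are distinct. Since the slices are nested, Newton expansion in $z_1$ gives
\[
p=\sum_j p_j(z_2,\dots,z_d)\prod_{i<j}(z_1-c_i),\qquad p_j\in\Pi(\Lambda^j).
\]
Assume $p_i=0$ for all $i<j$ and evaluate $p$ at $\zeta(j,\beta)$, $\beta\in\Lambda^j$. The terms with index above $j$ vanish, and the product in term $j$ is nonzero. Thus $p_j$ vanishes at the points $(\zeta_2,\dots,\zeta_d)(j,\beta)$. These satisfy the hypothesis for $\Lambda^j$, so $p_j=0$.
\end{proof}

The lemma suggests one experiment per monomial. However, monomials that differ by a time shift can share an experiment. Define the \emph{core} of $\alpha\in\N^d\setminus\{0\}$ as the word left after deleting its leading and trailing zeros. For instance, $(0,2,0,1,0)$ has core $(2,0,1)$.

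\begin{theorem}\label{thm_design}
Let $n,L\geq1$, let $\Lambda\neq\{0\}$ be a lower set in $\N^{d}$ and let $\Phi=(z^\alpha)_{\alpha\in\Lambda\setminus\{0\}}$. Choose distinct real numbers $\delta_0=0,\delta_1,\delta_2,\dots$. For each core $\omega=(\omega_1,\dots,\omega_l)$ that occurs in $\Lambda\setminus\{0\}$, perform one experiment of length $2L+n-1$ with
\begin{equation}\label{eq_design}
u_k=\begin{cases}\delta_{\omega_i},&k=L-2+i,\ i\in\Z_{[1,l]},\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
This design is universal for $\Phi$.
\end{theorem}
\begin{proof}
Fix $\varphi\in\mathcal F_n$. For $\alpha\in\Lambda$, consider the auxiliary run from $\xi_0=0$ with $u_{i-1}=\delta_{\alpha_i}$, $i\in\Z_{[1,d]}$. Its regressor at time $n$ is
\[
\zeta(\alpha)=(v_0,\dots,v_{n-1},u_n,\dots,u_{d-1}),\quad v_k=\varphi(\xi_k,u_k).
\]
The state $\xi_k$ depends only on $u_0,\dots,u_{k-1}$, and $\varphi(\xi_k,\cdot)$ is injective. Hence $\zeta$ satisfies the hypothesis of Lemma~\ref{lem_interp}. Also, $\zeta(0)=0$.

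Let $\alpha\neq0$ have $j$ leading zeros and core $\omega$. The first nonzero input occurs at time $j$ in the auxiliary run and at time $L-1$ in experiment $\omega$, and both runs are at rest until then. By time invariance, $\zeta(\alpha)$ is the regressor of experiment $\omega$ at time $L-1+n-j$. This time lies in $\Z_{[0,d-1]}$, which is the range of the columns of that experiment. So $\Phi(\zeta(\alpha))$ is a column of $D(\Phi)$.

If $c^\top D(\Phi)=0$, then $p=c^\top\Phi$ vanishes at $\zeta(\alpha)$ for all $\alpha\neq0$. It also vanishes at $\zeta(0)$, as it has no constant term. Lemma~\ref{lem_interp} gives $c=0$.
\end{proof}

The proof uses only $\varphi(0,0)=0$ and injectivity in $u$, and the levels $\delta_i$ may be as small or as large as desired. Any linearly independent polynomials that vanish at the origin are covered, by taking $\Lambda$ to contain their exponents. In particular, suppose that $\varphi$ and $\Theta$ are polynomial of degrees at most $q$ and $t$, with $\Theta(0,0)=0$. Then Lemma~\ref{lem_lift} applies with $\Lambda=\{|\alpha|\leq tq^{L-1}\}$, and the data span all lifted trajectories.

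\begin{corollary}\label{cor_pure}
For the basis \eqref{eq_pure}, the $t$ impulse experiments \eqref{eq_design} with cores $(1),\dots,(t)$ give $\rank\mathcal H_L(\vartheta)\geq t(n+L)$ for all $\varphi\in\mathcal F_n$. No design guarantees a larger rank.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm_design} to $\Lambda=\{se_i:s\in\Z_{[0,t]},\,i\in\Z_{[1,d]}\}$. The rows of $D(\Phi)$ are rows of $\mathcal H_L(\vartheta)$. The last claim is Proposition~\ref{prop_depth}.
\end{proof}

For $L=1$, this gives the conclusion of \cite[Thm.~6]{ALM23} with $t$ instead of $t(n+1)$ experiments of the same length. We show next that longer experiments cannot reduce this number further.

\section{The least number of experiments}\label{sec_least}
We associate a tree with any design. Delete the leading zeros of each input sequence, during which the system stays at rest. Let $\mathcal T$ be the set of all prefixes of the resulting words, including the empty word $\emptyset$. For $w\in\mathcal T$, let $U(w)=\{a\in\R:wa\in\mathcal T\}$. At the root, we add $0$ to $U(\emptyset)$ and use the convention $\emptyset0=\emptyset$. Put $b(w)=|U(w)|$.

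If $\mathcal T\neq\{\emptyset\}$, then the number of leaves of $\mathcal T$ equals $\sum_w(b(w)-1)^+$, because of the added letter at the root. Each leaf is the end of an experiment. Therefore, in all cases,
\begin{equation}\label{eq_leaves}
\sum_{w\in\mathcal T}(b(w)-1)^+\leq K.
\end{equation}
For a given $\varphi$, let $\xi(w)$ be the state reached from rest under the word $w$. Every state in the data is of this form.

The next lemma constructs a flat system that keeps up to $s$ successors of every node on one algebraic hypersurface. The main point is to prevent different nodes from sharing a state, since their successors could then not be assigned independently.

\begin{lemma}\label{lem_adv}
Let $n\geq2$, $s\geq1$ and a design be given. There exist $\varphi\in\mathcal F_n$, a univariate polynomial $P$ of degree $s$ with $P(0)=0$, and sets $R(w)\subseteq U(w)$ with $|R(w)|=\min\{b(w),s\}$ and $0\in R(\emptyset)$, such that
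\begin{equation}\label{eq_Q}
Q(\xi)=P(\xi_n)-\xi_{n-1}
\end{equation}
vanishes at $\xi(wa)$ for all $w\in\mathcal T$ and $a\in R(w)$.
\end{lemma}
\begin{proof}
Order each $U(w)$ increasingly. Let $R(w)$ consist of $\min\{b(w),s\}$ consecutive elements, chosen such that $0\in R(\emptyset)$. Say that $0$ is element number $i_0$ of $R(\emptyset)$.

\emph{Step 1 (the polynomial).} For $i\in\Z_{[1,s]}$, the intervals $J_i=[i-i_0-\frac14,\,i-i_0+\frac14]$ are disjoint subsets of $I=(-s,s)$. Let
\[
P(v)=\bar c\prod_{i=1}^s(v-i+i_0),
\]
with $\bar c$ so large that $|P|>s$ at all endpoints of the $J_i$. The signs of $P$ at the two ends of each $J_i$ are opposite. Hence, for $c\in I$, the equation $P(v)=c$ has a solution $\psi_i(c)\in J_i$ for every $i$. It is unique because $\deg P=s$. In particular, $\psi_{i_0}(0)=0$.

\emph{Step 2 (labels).} Define $\ell:\mathcal T\to I$ recursively, starting from $\ell(\emptyset)=0$. If $a$ is element number $i$ of $R(w)$, call $wa$ \emph{regular} and set
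\[
\ell(wa)=\psi_i(\ell(w)).
\]
This is consistent with $\emptyset0=\emptyset$, so the root is regular. If $a\in U(w)$ lies below $R(w)$, choose $\ell(wa)\in I$ below $J_1$. If it lies above $R(w)$, choose $\ell(wa)\in I$ above $J_s$. These irregular labels are chosen pairwise different over the whole tree and, for each $w$, increasing in $a$. Then $a\mapsto\ell(wa)$ is strictly increasing on $U(w)$.

\emph{Step 3 ($\ell$ is injective).} Otherwise, take $x\neq x'$ with $\ell(x)=\ell(x')$ and with the least sum of lengths. Irregular labels occur once and lie outside $\bigcup_iJ_i$, so both nodes are regular. Write $x=wa$ and $x'=w'a'$. Since the $J_i$ are disjoint, $a$ and $a'$ have the same position in $R(w)$ and $R(w')$. Applying $P$ gives $\ell(w)=\ell(w')$. At most one of $x,x'$ is empty, so the pair $w,w'$ has a smaller sum of lengths. Hence $w=w'$, and then $a=a'$, a contradiction.

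\emph{Step 4 (the system).} Define $\hat\xi(\emptyset)=0$ and
\[
\hat\xi(wa)=\big(\hat\xi_2(w),\dots,\hat\xi_n(w),\ell(wa)\big).
\]
These points are distinct for distinct nodes, because $\hat\xi_n(w)=\ell(w)$. Choose smooth functions $\chi_w:\R^n\to[0,1]$ with disjoint supports and $\chi_w(\hat\xi(w))=1$. By the monotonicity in Step~2, there are increasing diffeomorphisms $\varphi_w$ of $\R$ with $\varphi_w(a)=\ell(wa)$ for $a\in U(w)$. Set
\[
\varphi(\xi,u)=u+\sum_{w\in\mathcal T}\chi_w(\xi)\big(\varphi_w(u)-u\big).
\]
Each $\varphi(\xi,\cdot)$ is a convex combination of two increasing diffeomorphisms of $\R$, and is therefore one itself. Moreover, $\varphi(0,0)=\ell(\emptyset)=0$, so $\varphi\in\mathcal F_n$. Induction on the length of $w$ gives $\xi(w)=\hat\xi(w)$. Since $n\geq2$, the last two entries of $\xi(wa)$ are $\ell(w)$ and $\ell(wa)$. For $a\in R(w)$ we have $P(\ell(wa))=\ell(w)$, which is the claim.
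\end{proof}

We obtain an exact count for the following sets of state monomials.

\begin{assumption}\label{ass}
The set $\Gamma\neq\{0\}$ is a lower set in $\N^n$, and for all $\beta\in\N^{n-1}$:
\begin{enumerate}
\item[(a)] $(\beta,0)\in\Gamma$ implies $(0,\beta)\in\Gamma$;
\item[(b)] $(\beta,1)\in\Gamma$ implies $(\beta+e_{n-1},0)\in\Gamma$.
\end{enumerate}
\end{assumption}

Both conditions hold for the set $\Gamma_{t,q}$ of all $\gamma$ with $|\gamma|\leq t$ and at most $q$ nonzero entries, where $t\geq1$ and $q\in\Z_{[1,n]}$. Here $q=1$ gives the pure powers, and $q=n$ gives all monomials up to degree $t$. They also hold for the hyperbolic crosses $\{\gamma:\prod_i(\gamma_i+1)\leq t+1\}$. We can now state the main result.

\begin{theorem}\label{thm_main}
Let $n\geq2$, $L\geq1$, and let $\Gamma$ satisfy Assumption~\ref{ass}. Put $t=\max\{s:se_n\in\Gamma\}$ and let $t'\in\Z_{[0,t]}$. Let $\Phi(z_k)$ consist of the monomials
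\[
\xi_k^\gamma\ \ (\gamma\in\Gamma\setminus\{0\}),\qquad u_{k+i}^s\ \ (0\leq i<L,\ 1\leq s\leq t').
\]
Then the least number of experiments in a universal design for $\Phi$, with no restriction on their lengths or amplitudes, is
\[
\kappa(\Gamma)=|\{\gamma\in\Gamma:\gamma_n\geq1\}|.
\]
It is attained by \eqref{eq_design}.
\end{theorem}
\begin{proof}
The exponents of $\Phi$, together with $0$, form a lower set in $\N^d$. By Assumption~\ref{ass}(a), each core that occurs in $\Gamma\setminus\{0\}$ is the core of exactly one $\gamma\in\Gamma$ with $\gamma_n\geq1$. The input powers have the cores $(s)$, $s\leq t$, which already occur. Thus Theorem~\ref{thm_design} gives a universal design with $\kappa(\Gamma)$ experiments.

Conversely, consider any universal design. For $s\geq1$, let
\[
\Gamma_s=\{\beta\in\N^{n-1}:(\beta,s)\in\Gamma\},\quad \mathcal T_s=\{w\in\mathcal T:b(w)>s\}.
\]
We claim that
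\begin{equation}\label{eq_level}
|\mathcal T_s|\geq|\Gamma_s|\qquad\text{for all }s\geq1.
\end{equation}
Suppose that this fails for some $s$, and take $\varphi$ and $Q$ from Lemma~\ref{lem_adv} for that $s$. By counting dimensions, there is a nonzero $g\in\Pi(\Gamma_s)$ with
\[
g\big(\xi_2(w),\dots,\xi_n(w)\big)=0\qquad\text{for all }w\in\mathcal T_s.
\]
Define the nonzero polynomial
\[
p(\xi)=g(\xi_1,\dots,\xi_{n-1})\,Q(\xi).
\]
Its exponents are of the form $(\beta,j)$ with $j\in\Z_{[1,s]}$, or $(\beta+e_{n-1},0)$, where $\beta\in\Gamma_s$. They lie in $\Gamma\setminus\{0\}$, since $\Gamma$ is a lower set and by Assumption~\ref{ass}(b). Hence $p=c^\top\Phi$ with $c\neq0$.

Every node, including the root, can be written as $wa$ with $a\in U(w)$. If $w\in\mathcal T_s$, then the factor $g$ vanishes at $\xi(wa)$, whose first $n-1$ entries are $\xi_2(w),\dots,\xi_n(w)$. If $w\notin\mathcal T_s$, then $R(w)=U(w)$ and the factor $Q$ vanishes there. So $c^\top D(\Phi)=0$, contrary to universality. This proves \eqref{eq_level}. With \eqref{eq_leaves}, we conclude that
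\[
K\geq\sum_{w}(b(w)-1)^+=\sum_{s\geq1}|\mathcal T_s|\geq\sum_{s\geq1}|\Gamma_s|=\kappa(\Gamma).\qedhere
\]
\end{proof}

Exactly $\binom tj$ exponents with $|\gamma|\leq t$ have a prescribed support of size $j$. Hence
\[
\kappa(\Gamma_{t,q})=\sum_{j=1}^q\binom{n-1}{j-1}\binom tj .
\]
This equals $t$ for $q=1$ and $\binom{n+t-1}{n}$ for $q=n$. The count does not depend on $L$.

If products of states and inputs are included, we determine the least number only up to a factor, which is independent of $n$ and $t$.

\begin{theorem}\label{thm_mixed}
Let $n\geq2$, $L,t\geq1$ and $\Phi=(z^\alpha)_{1\leq|\alpha|\leq t}$. The least number $K^*$ of experiments in a universal design for $\Phi$ satisfies
\[
\frac1{L+1}\binom{d+t-1}{d}\leq K^*\leq\binom{d+t-1}{d}.
\]
\end{theorem}
\begin{proof}
The cores correspond one-to-one to the $\alpha$ with $|\alpha|\leq t$ and $\alpha_d\geq1$, so Theorem~\ref{thm_design} gives the upper bound.

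For the lower bound, apply Lemma~\ref{lem_adv} with $s=1$ to a design with $K$ experiments. Then $Q$ is a nonzero linear form. By \eqref{eq_leaves}, there are at most $K$ nodes $w$ with $Q(\xi(w))\neq0$, and the root is not among them. A regressor taken at such a node $w$ is determined by a descendant of $w$ at distance $L$. The number of these descendants is at most $1+\sum_x(b(x)-1)^+$, where $x$ ranges over the descendants of $w$ at distances $0,\dots,L-1$. Each $x$ is counted for at most $L$ nodes $w$. By \eqref{eq_leaves} again, $Q$ is nonzero on at most $(L+1)K$ different regressors.

The polynomials in $z$ of degree at most $t-1$ form a space of dimension $\binom{d+t-1}{d}$. If this exceeds $(L+1)K$, some nonzero $g$ in this space vanishes on all those regressors. Then $gQ$ is a nonzero combination of the entries of $\Phi$ that vanishes on the data.
\end{proof}

\begin{remark}
For linear systems, choosing inputs online saves samples \cite{vanWaarde22}. For $\Gamma=\Gamma_{t,n}$ in Theorem~\ref{thm_main}, it saves no experiments. Consider a deterministic strategy that selects inputs from past measurements, uses $K$ experiments and has a fixed bound on the number of samples. For $s=1$, the labels of Lemma~\ref{lem_adv} can be assigned as the strategy runs: take $R(\emptyset)=\{0\}$, let $R(w)$ otherwise consist of the first input tried at $w$, and insert later labels in the correct order. The resulting $\varphi$ reproduces the whole run, and $Q$ is nonzero on at most $K$ of its states. If $K<\binom{n+t-1}{n}$, a nonzero $g(\xi)$ of degree at most $t-1$ vanishes on these, and $gQ$ vanishes on the data.
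\end{remark}

The lower bounds use the fact that $\mathcal F_n$ places no limit on the gains of $\varphi$. The next section shows that such limits change the answer.

\section{PE from a single experiment}\label{sec_single}
From now on, the entries of $\Phi$ are $r$ functions that are real analytic near the origin and linearly independent on every neighborhood of it. We call such a $\Phi$ an \emph{analytic basis}. As in \cite{DePersis21}, we use small inputs, but we scale each sample by a different power of $\eps$. One term then dominates the determinant of the data matrix. This is the principle of tropical nonsingularity, see \cite{Develin05}.

\begin{lemma}\label{lem_trop}
Let $\Phi$ be an analytic basis in $\nu$ variables. Let $\lambda_1,\dots,\lambda_\nu>0$ be linearly independent over $\mathbb Q$, and let $s_1>\dots>s_r>0$ and $G\geq1$. There is $\eps_0>0$, depending only on these data, such that $[\Phi(\zeta_1)\ \cdots\ \Phi(\zeta_r)]$ is invertible whenever $0<\eps\leq\eps_0$ and the points $\zeta_k\in\R^\nu$ satisfy
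\begin{equation}\label{eq_scale}
G^{-1}\eps^{s_k\lambda_i}\leq|\zeta_{i,k}|\leq G\eps^{s_k\lambda_i}\qquad\text{for all }i,k.
\end{equation}
\end{lemma}
\begin{proof}
Give $z^\alpha$ the weight $\lambda^\top\alpha$. Different monomials have different weights, and only finitely many weights lie below any bound. Gaussian elimination on the Taylor series therefore turns $\Phi$, by an invertible constant transformation, into functions
\[
p_j(z)=z^{\alpha^{(j)}}+\sum_{\lambda^\top\alpha>\mu_j}c_{j,\alpha}z^\alpha,\qquad \mu_j=\lambda^\top\alpha^{(j)},
\]
with $\mu_1<\dots<\mu_r$. Let $\mu_j'$ be the least weight above $\mu_j$. Fix $\tau_0>0$ such that the series converge absolutely to $p_j$ for $|z_i|\leq G\tau_0^{\lambda_i}$. If $0<\tau\leq\tau_0$ and $|z_i|\leq G\tau^{\lambda_i}$, then
\[
|p_j(z)-z^{\alpha^{(j)}}|\leq\Big(\frac\tau{\tau_0}\Big)^{\mu_j'}\sum_\alpha|c_{j,\alpha}|G^{|\alpha|}\tau_0^{\lambda^\top\alpha}=O(\tau^{\mu_j'}).
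\]
Take $\tau=\eps^{s_k}$. It follows that, for a constant $G_1$ and all small $\eps$, uniformly under \eqref{eq_scale},
\[
G_1^{-1}\eps^{s_k\mu_j}\leq|p_j(\zeta_k)|\leq G_1\eps^{s_k\mu_j}.
\]
In $\det[p_j(\zeta_k)]$, the modulus of the term of a permutation $\sigma$ is thus within a factor $G_1^r$ of $\eps^{W(\sigma)}$, where $W(\sigma)=\sum_ks_k\mu_{\sigma(k)}$. If $k<l$ and $\sigma(k)>\sigma(l)$, exchanging these two values lowers $W$ by $(s_k-s_l)(\mu_{\sigma(k)}-\mu_{\sigma(l)})>0$. So the identity is the only minimizer of $W$, and for small $\eps$ its term exceeds all the others combined.
\end{proof}

\subsection{Flat systems with known gain bounds}
Suppose that constants $0<c\leq C$ and $\rho>0$ are known such that, for $|u|,\|\xi\|\leq\rho$,
\begin{equation}\label{eq_gain}
c|u|-C\|\xi\|\leq|\varphi(\xi,u)|\leq C(|u|+\|\xi\|).
\end{equation}
Every $\varphi\in\mathcal F_n$ satisfies \eqref{eq_gain} for some constants.

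\begin{theorem}\label{thm_single}
Let $n,L\geq1$, let $\Phi$ be an analytic basis in $d=n+L$ variables and let $N=r+n+L-1$. There is $\eps_0>0$, depending only on $\Phi,n,L,c,C,\rho$, such that for $0<\eps\leq\eps_0$ the single input
\begin{equation}\label{eq_single}
u_k=\eps^{\theta^k},\qquad\theta=2^{-1/d},\qquad k\in\Z_{[0,N-1]},
\end{equation}
gives $\rank D(\Phi)=r$ for every map $\varphi$ that satisfies \eqref{eq_gain} and every initial state with $\|\xi_0\|\leq\eps^2$.
\end{theorem}
\begin{proof}
Let $h=c/(2C)$. For $\eps<1$ the input is increasing, and $u_{k-1}/u_k\to0$ as $\eps\to0$. Take $\eps$ so small that $\eps\leq h$, $u_{N-1}\leq\rho$ and $2Cu_{k-1}\leq hu_k$ for $k\in\Z_{[1,N-1]}$. We show by induction that $v_k=\varphi(\xi_k,u_k)$ satisfies
\begin{equation}\label{eq_v}
\tfrac c2u_k\leq|v_k|\leq2Cu_k.
\end{equation}
Each entry of $\xi_k$ is an entry of $\xi_0$ or equals some $v_j$ with $j<k$. Hence $\|\xi_k\|\leq hu_k$, and \eqref{eq_gain} gives \eqref{eq_v}.

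For $k\in\Z_{[n,n+r-1]}$, the regressor is
\[
z_k=(v_{k-n},\dots,v_{k-1},u_k,\dots,u_{k+L-1}).
\]
By \eqref{eq_v}, the points $\zeta_j=z_{n+j-1}$ satisfy \eqref{eq_scale} with $\lambda_i=\theta^{i-1}$, $s_j=\theta^{j-1}$ and $G=\max\{2C,2/c\}$. The $\lambda_i$ are linearly independent over $\mathbb Q$, because $x^d-2$ is irreducible and so $\theta$ has degree $d$. Lemma~\ref{lem_trop} completes the proof.
\end{proof}

No shorter length works for all analytic bases with $r$ entries. Indeed, for $\Phi=(\xi_1,\dots,\xi_1^r)$ and $\xi_0=0$, the first $n$ of the $N-L+1$ columns vanish. On the other hand, the amplitudes in \eqref{eq_single} span many orders of magnitude. The theorem concerns exact rank and gives no useful margin against noise.

\subsection{Systems with controllable linearization}
Flatness can be dropped if $\eps_0$ is allowed to depend on the system. Consider
\begin{equation}\label{eq_gen}
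x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^n,\ u_k\in\R^m,\ x_0=0.
\end{equation}
The regressor is now $z_k=(x_k,u_{[k,k+L-1]})$. The matrix $D(\Phi)$ and Lemma~\ref{lem_lift} carry over without change. Put $M=m(n+L)$, $\theta=2^{-1/M}$ and $\eta_j=\eps^{\theta^j}$ for $j\in\Z$, and let
\begin{equation}\label{eq_mimo}
u_k=(\eta_{mk},\eta_{mk+1},\dots,\eta_{mk+m-1}).
\end{equation}

\begin{theorem}\label{thm_mimo}
Let $f$ be twice continuously differentiable near the origin, with $f(0,0)=0$ and controllable linearization $(A,B)$.
\begin{enumerate}
\item[(i)] For every analytic basis $\Phi$, there is $\eps_0>0$, depending on $f$ and $\Phi$, such that the input \eqref{eq_mimo} of length $r+n+L-1$ gives $\rank D(\Phi)=r$ for $0<\eps\leq\eps_0$.
\item[(ii)] Let $f$ and $\Theta:\R^n\times\R^m\to\R^{r_0}$ be analytic everywhere. For all sufficiently small $\eps$, the input \eqref{eq_mimo} of length $(r_0+1)L+n-1$ makes $\im\mathcal H_L(\vartheta)$ equal to the span of all lifted trajectories.
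\end{enumerate}
\end{theorem}
\begin{proof}
(i) As $\eps\to0$, we have $\eta_i=o(\eta_j)$ for $i<j$. Also, $\eta_j^2=\eta_{j-M}$. Define $g_{mj+l}=A^jBe_{m-l}$ for $j\in\N$ and $l\in\Z_{[0,m-1]}$. Since $f(x,u)=Ax+Bu+O(\|(x,u)\|^2)$, induction on $k$ gives
\[
x_k=\sum_{i=0}^{mk-1}g_i\,\eta_{mk-1-i}+O(\eta_{mk-1-M}).
\]
As in Luenberger's selection scheme \cite{Luenberger67}, let $i_1<i_2<\cdots$ be the indices $i$ for which $g_i$ is not in the span of its predecessors. By controllability, there are exactly $n$ of them, all below $mn$. Let $S=[g_{i_1}\ \cdots\ g_{i_n}]$. Entry $l$ of $S^{-1}g_i$ is $0$ for $i<i_l$ and $1$ for $i=i_l$. Since $i_l<M$, we obtain
\[
(S^{-1}x_k)_l=(1+o(1))\,\eta_{mk-1-i_l}\qquad(k\geq n).
\]
Thus the entries of $(S^{-1}x_k,u_{[k,k+L-1]})$ are $(1+o(1))\eta_{m(k-n)+a}$, where $a$ runs through the numbers $mn-1-i_l$ and $mn,\dots,M-1$. These numbers are distinct, lie in $\Z_{[0,M-1]}$ and do not depend on $k$. The corresponding powers $\theta^a$ are linearly independent over $\mathbb Q$. Apply Lemma~\ref{lem_trop} to the analytic basis $(x,u)\mapsto\Phi(Sx,u)$, with these powers as the $\lambda_i$, with $s_j=\theta^{m(j-1)}$ and with $G=2$.

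(ii) The entries of a lifted trajectory are $r_0L$ analytic functions of $z_0\in\R^{n+mL}$. Let $\Phi$ be a basis of their span. By the identity theorem, it is an analytic basis, with $r\leq r_0L$. The claim follows from (i) and Lemma~\ref{lem_lift}.
\end{proof}

\begin{remark}
With $m\geq2$ inputs and no further prior knowledge, no finite design works for all flat systems. Given a design, choose linear input coordinates in which its input values and $0$ have distinct first entries. Let the polynomial $\pi$ interpolate their last entries as a function of their first entries. The system $x_{k+1}=u_k-\pi(u_{1,k})e_m$ is flat, has an equilibrium at the origin and has a controllable linearization. Yet its last state is zero in every experiment. In particular, $\eps_0$ in Theorem~\ref{thm_mimo} cannot be independent of $f$.
\end{remark}

\section{Numerical Example}\label{sec_example}
Let $n=2$, $L=1$ and
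\[
\Phi=(u,\ u^2,\ \xi_2,\ \xi_2^2,\ \xi_1,\ \xi_1^2,\ \xi_1\xi_2).
\]
The cores are $(1)$, $(2)$ and $(1,1)$. With $\delta_1=1$ and $\delta_2=-1$, the design \eqref{eq_design} consists of the inputs
\[
(1,0,0),\qquad(-1,0,0),\qquad(1,1,0).
\]
Write $v_\pm=\varphi(0,\pm1)$ and $\Delta=\varphi((0,v_+),1)-\varphi((0,v_+),0)$. The six columns of the first two experiments and the last column of the third form, when ordered by time, a block triangular matrix. The modulus of its determinant is
\[
2\,\big(v_+v_-(v_+-v_-)\big)^2\,|v_+\Delta|.
\]
Every factor is nonzero, because $\varphi(0,0)=0$ and $\varphi$ is injective in $u$.

For the test system of \cite{ALM23},
\[
\varphi(\xi,u)=-\sin\xi_1+\xi_1\xi_2^2-\xi_1^3\xi_2+u,
\]
we have $v_\pm=\pm1$ and $\Delta=1$, so the modulus is $8$. In contrast, an impulse experiment of length three visits only states of the form $(0,0)$, $(0,\delta)$ and $(\delta,0)$, so no number of such experiments excites $\xi_1\xi_2$. By Theorem~\ref{thm_main}, any two experiments, of any lengths, fail for some system in $\mathcal F_2$.

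\section{Conclusion}\label{sec_conc}
We gave explicit universal inputs for polynomial basis functions of SISO flat systems. For $n\geq2$ and the bases of Theorem~\ref{thm_main}, the least number of experiments equals the number of state monomials counted up to time shifts. With known gain bounds, a single small experiment suffices for any analytic basis. Two questions remain open: the exact count when products of states and inputs are present, and how many additional samples are needed to obtain well-conditioned data.

\begin{thebibliography}{99}
\bibitem{Willems05} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, pp.~325--329, 2005.

\bibitem{vanWaarde20} H.~J. van Waarde, C.~De~Persis, M.~K. Camlibel, and P.~Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' \emph{IEEE Control Syst. Lett.}, vol.~4, pp.~602--607, 2020.

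\bibitem{Shakouri25} A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.

\bibitem{Shakouri26} A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``Experiment design for set-membership identification: From prior knowledge to universal inputs,'' arXiv:2607.00844, 2026.

\bibitem{Alsalti21} M.~Alsalti, J.~Berberich, V.~G. Lopez, F.~Allg\"ower, and M.~A. M\"uller, ``Data-based system analysis and control of flat nonlinear systems,'' in \emph{Proc. 60th IEEE CDC}, 2021, pp.~1484--1489.

\bibitem{DePersis23} C.~De~Persis, M.~Rotulo, and P.~Tesi, ``Learning controllers from data via approximate nonlinearity cancellation,'' \emph{IEEE Trans. Autom. Control}, 2023.

\bibitem{Sasfi26} A.~Sasfi, F.~D\"orfler, I.~Markovsky, and J.~Eising, ``Data-driven control of polynomial systems using implicit methods,'' arXiv:2611.24600, 2026.

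\bibitem{Nowak94} R.~D. Nowak and B.~D. Van~Veen, ``Random and pseudorandom inputs for Volterra filter identification,'' \emph{IEEE Trans. Signal Process.}, vol.~42, no.~8, 1994.

\bibitem{DePersis21} C.~De~Persis and P.~Tesi, ``Designing experiments for data-driven control of nonlinear systems,'' \emph{IFAC-PapersOnLine}, 2021, arXiv:2103.16509.

\bibitem{Boulle26} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``A zero-one law for one-shot system identification,'' arXiv:2607.15832, 2026.

\bibitem{Musavi26} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.

\bibitem{Sontag02} E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583, 2002.

\bibitem{ALM23} M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, ``On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems,'' arXiv preprint, March 2023. Theorem numbers and statements refer to the arXiv text.

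\bibitem{Radon48} J.~Radon, ``Zur mechanischen Kubatur,'' \emph{Monatsh. Math.}, vol.~52, pp.~286--300, 1948.

\bibitem{Cerlienco95} L.~Cerlienco and M.~Mureddu, ``From algebraic sets to monomial linear bases by means of combinatorial algorithms,'' \emph{Discrete Math.}, vol.~139, pp.~73--87, 1995.

\bibitem{Felszeghy06} B.~Felszeghy, B.~R\'ath, and L.~R\'onyai, ``The lex game and some applications,'' \emph{J. Symbolic Comput.}, vol.~41, pp.~663--681, 2006.

\bibitem{Hecht25} M.~Hecht \emph{et al.}, ``Multivariate Newton interpolation in downward closed spaces reaches the optimal geometric approximation rates for Bos--Levenberg--Trefethen functions,'' arXiv:2504.17899, 2025.

\bibitem{vanWaarde22} H.~J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~319--324, 2022.

\bibitem{Develin05} M.~Develin, F.~Santos, and B.~Sturmfels, ``On the rank of a tropical matrix,'' in \emph{Combinatorial and Computational Geometry}, MSRI Publ., vol.~52. Cambridge Univ. Press, 2005.

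\bibitem{Luenberger67} D.~G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, pp.~290--293, 1967.
\end{thebibliography}
\end{document}
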